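\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{open}{Open Problem}
\newcommand{\ldim}{\mathsf{Ldim}}

\title{The optimal exponent for online learning with consistent oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learners whose only access to the hypothesis class is an oracle returning some hypothesis that fits the past examples. For classes of Littlestone dimension $d$, Kozachinskiy and Steifer (COLT'24) proved that $O(256^d)$ mistakes suffice and that $3^d$ are necessary, and asked for the optimal base of the exponent.

We show that the base is $3$. Our algorithm is a weighted majority vote that does not know $d$ and makes $O(3^d\log d\,(\log\log d)^2)$ mistakes. We also prove that every deterministic learner that uses the returned hypotheses by evaluating them can be forced to make $\Omega(3^d\log d/\log\log d)$ mistakes. For such learners, the optimal mistake bound is therefore $3^d(\log d)^{1+o(1)}$.
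\end{abstract}

\section{Introduction}

\paragraph*{Overview of online learning.}
In online learning, an adversary presents points of a domain $X$ one at a time. A learner guesses the label of each point and is then told the correct one. The labels agree with an unknown member of a class $H\subseteq\{0,1\}^X$, and the learner tries to keep the total number of mistakes small. Littlestone~\cite{lit} proved that the best worst-case guarantee is a combinatorial parameter of $H$, its Littlestone dimension.

\paragraph*{Oracles for online learning.}
Littlestone's algorithm has to compute the dimension of subclasses of $H$, which is hard in general~\cite{fl}. Assos, Attias, Dagan, Daskalakis and Fishelson~\cite{assos} proposed to use two simpler operations. A \emph{consistent oracle} returns a member of $H$ that fits a given realizable sample, and a \emph{value oracle} evaluates a returned hypothesis at a point. They obtained a learner with $2^{O(d)}$ mistakes on classes of dimension $d$.

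Kozachinskiy and Steifer~\cite{ks} recast the problem as a game and proved an upper bound of $O(256^d)$ and a lower bound of $3^d$. They asked for the least $C$ for which $O(C^d)$ mistakes are achievable. Later, Attias, Hanneke and Ramaswami~\cite{ahr} proved an $\Omega(2^d)$ lower bound for randomized learners with a stronger oracle. To our knowledge, the range $3\le C\le 256$ has not been narrowed.

\paragraph*{Our results.}
We give a deterministic algorithm that makes
\[O\big(3^d\log d\,(\log\log d)^2\big)\]
mistakes (Theorem~\ref{thm_main}). Hence every $C>3$ is achievable, and the lower bound of~\cite{ks} is tight up to a factor $(\log d)^{1+o(1)}$. The algorithm is the same for all $d$. The number of operations it performs in a round is linear in the number of past mistakes.

The factor $\log d$ is not an artifact of the analysis. Suppose that the learner sees the returned hypotheses through a value oracle. This covers the algorithms of~\cite{assos,ks} and ours. We prove that every such deterministic learner can be forced to make
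\[\Omega\big(3^d\log d/\log\log d\big)\]
mistakes (Theorem~\ref{thm_lower}). For these learners, $O(C^d)$ mistakes are achievable if and only if $C>3$.

The game of~\cite{ks} also allows learners that see each returned hypothesis on the whole infinite domain at once. The upper bound holds for them too, so the infimum of achievable $C$ is still $3$. Our lower bound does not apply to them, and one question remains.

\begin{open}
Can a learner that sees the returned hypotheses in full make only $O(3^d)$ mistakes?
\end{open}

Several ingredients come from earlier work. Assos et al.\ already used multiplicative weights~\cite{lw} to make old hypotheses err frequently on the learner's later mistakes. Controlling the dimension of \emph{all subsets} of the returned hypotheses is an idea of Kozachinskiy and Steifer, and their ternary adversary is the starting point of our lower bound. Adding a little weight in each step to obtain guarantees on all time intervals is in the spirit of Herbster and Warmuth~\cite{hw}. The new parts of the upper bound are a recurrence that loses only a factor of about $3$ per dimension, and weights whose guarantee depends on the age of a hypothesis rather than on the length of the play.

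\paragraph*{Applications.}
If $H$ is given by its truth table, both oracles run in polynomial time. We thus obtain a polynomial-time learner with at most $3^d(\log d)^{1+o(1)}$ mistakes, in place of the $O(256^d)$ of~\cite{ks}.

\paragraph*{Organization.}
Section~\ref{sec_prel} collects standard facts. Section~\ref{sec_model} defines the game and explains where the base $3$ comes from. The upper bound is proved in Section~\ref{sec_alg} and the lower bound in Section~\ref{sec_lower}.

\section{Preliminaries}
\label{sec_prel}

The domain $X$ is infinite. Consider a complete binary tree whose inner nodes carry points of $X$, the two edges below each node being labeled $0$ and $1$. A class $H\subseteq\{0,1\}^X$ \emph{shatters} the tree if the assignment along each root-to-leaf path agrees with some member of $H$. The \emph{Littlestone dimension} $\ldim(H)$, or simply the dimension, is the largest depth of a shattered tree. We put $\ldim(\varnothing)=-1$.

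The \emph{sides} of a point $x$ in $H$ are the two sets $\{f\in H: f(x)=b\}$, $b\in\{0,1\}$. We say that $x$ is \emph{constant} on $H$ if one side is empty. The next fact follows by looking at the root of a shattered tree.

\begin{prop}
\label{prop_sides}
For $k\ge0$, we have $\ldim(H)\le k$ if and only if every point has a side in $H$ of dimension at most $k-1$.
\end{prop}

We also need a version of the halving argument.

\begin{prop}
\label{prop_halving}
Let $H$ be a union of at most $2^m$ sets, called units, each of dimension at most $k$, where $k,m\ge0$. If every point is non-constant on at most one unit, then $\ldim(H)\le k+m$.
\end{prop}
\begin{proof}
The case $m=0$ is trivial. For $m\ge1$, at most one unit meets both sides of a given point, so some side meets at most $2^{m-1}$ units. Apply induction to that side and use Proposition~\ref{prop_sides}.
\end{proof}

Finally, we use the Chernoff bound in the following form. If $W$ is a sum of independent random variables with values in $[0,P]$, and $R\ge6\,\mathbb{E}W$, then $\Pr[W\ge R]\le2^{-R/P}$.

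\section{The model and a simple observation}
\label{sec_model}

We use the game of~\cite{ks}. Round $t$ has three steps:
\begin{itemize}
\item Adversary presents a point $x_t\in X$;
\item Learner predicts a bit $\widehat y_t$;
\item Adversary announces a bit $y_t$ and a function $f_t\colon X\to\{0,1\}$ with $f_t(x_j)=y_j$ for all $j\le t$.
\end{itemize}
Adversary must keep $\ldim(\{f_1,\dots,f_t\})\le d$. A mistake is a round with $\widehat y_t\neq y_t$. Learner is deterministic. We say that Learner has \emph{value access} if it obtains information about the functions $f_i$ only by evaluating them, at finitely many points of its choice in each round.

Our algorithm ignores rounds without a mistake, and our Adversary forces a mistake in every round. So from now on \emph{only rounds with mistakes are numbered}. For a set $A$ of indices we write $\ldim(A)$ for $\ldim(\{f_i:i\in A\})$, and we put
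\[E_t=\{i: f_i(x_t)\neq y_t\}.\]
Consistency says that $E_t\subseteq\{1,\dots,t-1\}$.

\begin{prop}
\label{prop_cut}
Let $k\ge0$. Suppose that $\ldim(A)\le k$ and that $\{i\in A:i\ge v\}$ has dimension at least $k$. Then $\ldim(A\cap E_t)\le k-1$ for all $t\le v$.
\end{prop}
\begin{proof}
The side $A\setminus E_t$ of $x_t$ contains $\{i\in A:i\ge v\}$. By Proposition~\ref{prop_sides}, the other side has dimension at most $k-1$.
\end{proof}

This is the source of the base $3$. Suppose that sets of dimension at most $k-1$ have size at most $a$, and let $A$ have dimension $k$. Choose $v$ so that $a+1$ elements of $A$ are at least $v$. If some $E_t$ with $t\le v$ contains about half of the other elements of $A$, then there are at most about $2a$ of those, and $|A|$ is at most about $3a$. The algorithm has to provide such a $t$ for many sets $A$ simultaneously.

\section{The algorithm}
\label{sec_alg}

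\begin{theorem}
\label{thm_main}
There is a single online learning algorithm with value access that makes
\[O\big(3^d\log d\,(\log\log d)^2\big)\]
mistakes in the consistent oracle model for classes of Littlestone dimension $d$. After $t\ge1$ mistakes, a round takes $O(t)$ evaluations and $O(t)$ arithmetic operations on rationals of $\mathrm{poly}(t)$ bits.
\end{theorem}

For $j\ge1$, define
\[\eta_j=\frac{1}{2\left(1+\frac12+\dots+\frac1j\right)^2},\qquad \delta_j=\frac1{2j(j+1)}.\]
Both sequences decrease, $\eta_1=1/2$, and $\sum_j\delta_j=1/2$. Between mistakes $t-1$ and $t$, the algorithm holds $f_1,\dots,f_{t-1}$. Each $f_i$ has a weight $w_i(t)$ and is either \emph{active} or \emph{retired}.

\begin{quote}
\textbf{Prediction.} On a point $x$, each active $f_i$ casts a vote of size $\eta_{t-i}w_i(t)$ for $f_i(x)$. Predict the label with the larger total, or $0$ in case of a tie.

\textbf{Update after mistake $t$.} Let $\sigma_i(t)=-1$ if $i\in E_t$, and $\sigma_i(t)=1$ otherwise. For each active $f_i$, set
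\[w_i(t+1)=w_i(t)\big(1+\eta_{t-i}\sigma_i(t)\big)+\delta_{t+1-i},\]
and retire $f_i$ if $w_i(t+1)\ge1$. Retired functions keep their weights forever. Finally, add $f_t$ as an active function with $w_t(t+1)=\delta_1$.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
The claim about the running time is clear from the description. Consider a play up to the update after mistake $n\ge1$. Call $i\le n$ a \emph{survivor} if $f_i$ is active at that moment.

\begin{lemma}
\label{lem_surv}
There are at least $n/2$ survivors.
\end{lemma}
\begin{proof}
At mistake $t$ the wrong label received at least half of the vote, so $\sum_{i\text{ active}}\eta_{t-i}w_i(t)\sigma_i(t)\le0$. Hence the total weight grows only through the terms $\delta_j$, which add up to at most $1/2$ per function. The total weight is thus at most $n/2$, while each retired function has weight at least $1$.
\end{proof}

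Next we show that a survivor errs on nearly half of any sufficiently long interval. Put $\beta(s)=\ln(1/\delta_s)/\eta_s$, so that $\beta(s)=O(\log^3s)$.

\begin{lemma}
\label{lem_err}
Let $i$ be a survivor, and let $\ell\ge1$ and $v\le n$ satisfy $2\ell\le v-i\le s$. Then $i\in E_t$ for at least $\frac{\ell}{2}\big(1-\eta_\ell-\beta(s)/\ell\big)$ of the indices $t\in(v-\ell,v]$.
\end{lemma}
\begin{proof}
Put $u=v-\ell+1$ and $z_t=-\ln w_i(t)$. For $u\le t\le v$ we have $\delta_s\le\delta_{t-i}\le w_i(t)<1$, so $0\le z_t\le\ln(1/\delta_s)$. Also $z_{v+1}\ge0$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the update rule gives
\[\sigma_i(t)\le\eta_{t-i}+\frac{z_t-z_{t+1}}{\eta_{t-i}}.\]
We sum this over $t$, using $t-i\ge\ell$ and the monotonicity of $\eta_j$:
\[\sum_{t=u}^v\sigma_i(t)\le\ell\eta_\ell+\frac{z_u}{\eta_{u-i}}+\sum_{t=u+1}^v z_t\left(\frac1{\eta_{t-i}}-\frac1{\eta_{t-1-i}}\right)\le\ell\eta_\ell+\frac{\ln(1/\delta_s)}{\eta_{v-i}}\le\ell\eta_\ell+\beta(s).\]
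The number of $t$ with $i\in E_t$ equals $\frac12\big(\ell-\sum_t\sigma_i(t)\big)$.
\end{proof}

Let $a(k,s)$ be the largest size of a set of survivors that has dimension at most $k$ and lies within $s$ consecutive integers. In particular, $a(-1,s)=0$ and $a(k,s)\le s$.

\begin{lemma}
\label{lem_rec}
If $k\ge0$ and $\eta_\ell+\beta(s)/\ell\le\varepsilon<1$, then
\[a(k,s)\le\frac{3}{1-\varepsilon}\,a(k-1,s)+a(k,2\ell).\]
\end{lemma}
\begin{proof}
Let $A$ be a set attaining $a(k,s)$, and put $a=a(k-1,s)$. We may assume $|A|>a$. Let $v$ be the $(a+1)$st largest element of $A$. By the definition of $a$, the set $\{i\in A:i\ge v\}$ has dimension at least $k$. By Proposition~\ref{prop_cut} and the definition of $a$ again, $|A\cap E_t|\le a$ for all $t\le v$.

Let $B=\{i\in A:i\le v-2\ell\}$. Count the pairs $(i,t)$ with $t\in(v-\ell,v]$ and $i\in B\cap E_t$. Lemma~\ref{lem_err} gives $|B|\,\ell(1-\varepsilon)/2\le\ell a$, so $|B|\le2a/(1-\varepsilon)$. The rest of $A$ consists of at most $a(k,2\ell)$ elements in $(v-2\ell,v]$ and of $a$ elements larger than $v$.
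\end{proof}

To solve the recurrence, put $\varphi(s)=\sup_{k\ge0}a(k,s)/3^k$. Note that $1\le\varphi(s)\le s$. All constants below are absolute, that is, independent of the play.

\begin{lemma}
\label{lem_phi}
$\varphi(s)=O\big(\log\log s\,(\log\log\log s)^2\big)$.
\end{lemma}
\begin{proof}
Let $s\ge2$ and $q=\lceil2\log_2\beta(s)\rceil$. We have $q\ge7$, because $\beta(2)>11$. For $k\ge0$, put $m_k=\max\{k,q\}$. Since $\eta_{2^m}\le2/m^2$ and $\beta(s)\le2^{q/2}$, Lemma~\ref{lem_rec} applies with
\[\ell=2^{m_k},\qquad \varepsilon=\varepsilon_k=2/m_k^2+2^{-m_k/2}<1/2.\]
The sum
\[\sum_{k\ge0}\varepsilon_k=(q+1)\big(2/q^2+2^{-q/2}\big)+\sum_{m>q}\big(2/m^2+2^{-m/2}\big)\]
is $O(1)$, and hence so is $\prod_k(1-\varepsilon_k)^{-1}$. Dividing the recurrence by $3^k$ and iterating it, we get
\[\varphi(s)\le O(1)\sum_{k\ge0}\frac{a(k,2^{m_k+1})}{3^k}\le O(1)\Big((q+1)\varphi(2^{q+1})+\sum_{k>q}\frac{2^{k+1}}{3^k}\Big).\]
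Thus, for a constant $c$,
\begin{equation}
\label{eq_phi}
\varphi(s)\le c\,q\,\varphi(s'),\qquad\text{where } q=O(\log\log s)\text{ and }16\le s'=2^{q+1}=O(\log^6s).
\end{equation}
Choose a constant $s_0\ge16$ such that $s'<s$ and $cq(\ln\ln s')^2\le(\ln\ln s)^2$ for all $s>s_0$. Then $\varphi(s)\le s_0(\ln\ln s)^2$ for all $s\ge16$. For $s\le s_0$ this follows from $\varphi(s)\le s$, and for $s>s_0$ it follows from \eqref{eq_phi} by induction. Substituting this bound for $\varphi(s')$ in \eqref{eq_phi} proves the lemma.
\end{proof}

The set of all survivors has dimension at most $d$. By Lemma~\ref{lem_surv},
\[n\le2\,a(d,n)\le2\cdot3^d\varphi(n).\]
Lemma~\ref{lem_phi} implies $\varphi(n)=O(\sqrt n)$, so $n=O(9^d)$. A second application of Lemma~\ref{lem_phi} now gives $\varphi(n)=O(\log d\,(\log\log d)^2)$, and the theorem follows.
\end{proof}

\section{The $\Omega(3^d\log d/\log\log d)$ lower bound}
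\label{sec_lower}

\begin{theorem}
\label{thm_lower}
In the consistent oracle model for classes of Littlestone dimension $d$, every online learning algorithm with value access can be forced to make $\Omega(3^d\log d/\log\log d)$ mistakes.
\end{theorem}

\noindent\textbf{Notation.}
Adversary always plays $y_t=1-\widehat y_t$ and defines the functions lazily. As $x_t$ it takes a point that has been neither played nor evaluated, and at that moment it chooses $f_i(x_t)$ for all $i<t$. We call this value the \emph{label of row $i$ in round $t$}. For $i\ge t$ it sets $f_i(x_t)=y_t$. All functions are $0$ on points that are never played, in particular on unplayed points that Learner evaluates.

After $n$ rounds this defines total functions $f_1,\dots,f_n$. Learner is deterministic and has value access, so it makes the same $n$ mistakes when these functions are fixed in advance. It therefore suffices to choose the labels so that the rows of the matrix $(f_i(x_t))$ have dimension at most $d$, whatever the bits $y_t$ are. We identify rounds with columns.

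A \emph{routine} is a strategy for a fixed number of consecutive rounds that labels only the rows created in those rounds. Older rows are labeled by the strategy that calls it. A \emph{run} is one execution of a routine. Every round preceding a run is constant on the rows of that run. We sometimes compute dimensions with \emph{extra columns}, which stand for labels to be used later. Constant and repeated columns do not affect the dimension.

\begin{definition}
Let $k\ge1$. A \textbf{$k$-scheme} with $N$ groups and length $P$ is a routine of $P$ rounds that ends by partitioning its rows into $N$ groups, possibly empty, and coloring its rows with $0$ and $1$. With the coloring as an extra column, the following must hold in every run for every group $G$: both color classes of $G$, and all sets $G\cap E_t$ with $t$ in the run, have dimension at most $k-1$. The \textbf{efficiency} of the scheme is $P/(3^kN)$.
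\end{definition}

By Proposition~\ref{prop_sides}, every group has dimension at most $k$. Nothing is required of unions of groups. Theorem~\ref{thm_lower} follows at once from the next two propositions.

\begin{prop}
\label{prop_scheme}
For every sufficiently large $d$, there is a $k$-scheme with $k\le\log_3d$ and $N\le P\le2^{O(d^{1/5})}$ whose efficiency is $\Omega(\log d/\log\log d)$.
\end{prop}

\begin{prop}
\label{prop_glue}
Let $d$ be sufficiently large, and let $\gamma$ be the efficiency of the scheme from Proposition~\ref{prop_scheme}. Then Adversary can play at least $\gamma\,3^{d-5}/4$ rounds while keeping the dimension at most $d$.
\end{prop}

\subsection*{Efficient schemes}

\begin{proof}[Proof of Proposition~\ref{prop_scheme}]
Fix $D\ge4$. Given a $k$-scheme with $N$ groups and length $P$, which we call the old scheme, we build a $(K+1)$-scheme, where $K=k+D$. The idea is to arrange almost $3^D$ old groups in a ternary pattern, and then to find $3^K$ consecutive rounds in which none of their rows errs. The rows created in these rounds can be added to the group at no cost.

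\medskip\noindent\textbf{Towers and frames.}
A \emph{tower} is a sequence of \emph{roles}, each to be filled by a routine, with a rule for labeling the rows of finished roles. For towers $M_0,M_1,M_2$ and a bit $b$, the tower $[M_0,M_1,M_2]_b$ plays them in this order. The rows of $M_0$ have label $b$ during $M_1$ and $M_2$, and the rows of $M_1$ have label $1-b$ during $M_2$. For $c\in\{0,1\}$, define towers of \emph{height} $h$ by
\begin{align*}
&U_0=\text{a single role}, && U_h=[U_{h-1},U_{h-1},U_{h-1}]_0\quad(h\ge1),\\
&R^c_2=\text{the empty tower}, && R^c_h=[U_{h-1},R^c_{h-1},R^c_{h-1}]_{1-c}\quad(h\ge3).
\end{align*}
With one round per role, $U_h$ is the adversary of~\cite{ks}. The tower $R_h^c$ has $3^h-9\cdot2^{h-2}$ roles. It is thinned out so that it tolerates one additional group with label $c$.

A \emph{frame} plays the towers $R^1_{D-1},R^0_{D-1},R^1_{D-2},R^0_{D-2},\dots,R^1_3,R^0_3$ in this order. We say that $R^{1-c}_h$ and its rows have \emph{mark} $c$. Once one of these towers is finished, its rows are labeled by their mark until the frame ends. The number of roles in a frame is
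\[r=3^D-9\cdot2^{D-1}+9.\]
Put
\[\ell=3^K,\qquad w=r2^\ell,\qquad Q=w^6N.\]
Each role of a frame is filled by $w^6$ consecutive runs of the old scheme. A finished run is labeled by its coloring until the role ends. Thus a role produces $Q$ old groups, which we call \emph{atoms}.

A \emph{transversal} $F$ of a frame is a union of $r$ atoms, one from each role. A column is a \emph{mark column} for $F$ if it is constant on each atom of $F$ and equals the mark on all but at most one of them. We call $F$ \emph{regular} if every column outside the frame is either constant on $F$ or a mark column for $F$.

Fix a regular $F$. We identify a tower with the set of rows of $F$ created in it. On an atom $z$ of $F$, every column is constant, or is a round of the run of $z$, or equals the coloring of that run. Hence $\ldim(z)\le k$, and $\ldim(z\cap E_t)\le k-1$ for all rounds $t$ of the role of $z$. No column is non-constant on two atoms of $F$. So by Proposition~\ref{prop_halving}, a union of two atoms of $F$ has dimension at most $k+1$.

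\begin{lemma}
\label{lem_tower}
Let $M$ be a tower of height $h$ occurring in the frame at any depth of the recursion, and let $t$ be a round of $M$. Let $Z$ be empty or, if $M$ is a copy of $R^c_h$, an earlier atom of $F$ that has label $c$ throughout $M$. Then $V=(M\cup Z)\cap E_t$ has dimension at most $k+h-1$.
\end{lemma}
\begin{proof}
We use induction on $h$. The case $h=0$ was noted above. Let $h\ge1$ and $M=[M_0,M_1,M_2]_b$. We may replace $Z$ by $\varnothing$ unless $Z\subseteq E_t$. So if $Z\ne\varnothing$, then $1-y_t=c$, $b=1-c$ and $h\ge3$. Let $t$ belong to $M_i$, and put $Y=M_i\cap E_t$. It suffices to show that every column has a side in $V$ of dimension at most $k+h-2$.

Suppose $i=0$. Then $V=Y\cup Z$, and $\ldim(Y)\le k+h-2$ by induction, so we may assume $Z\neq\varnothing$. A round of $M$ is constant on $Z$, and so has a side inside $Y$. Any other column is constant on $M$ apart from at most one atom. It therefore has a side inside a union of two atoms, whose dimension is at most $k+1\le k+h-2$.

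Suppose $i\ge1$. Then $V=B\cup Y\cup Z$, where $B$ is the one among $M_0,\dots,M_{i-1}$ that has label $1-y_t$ in round $t$, or $B=\varnothing$ if there is none. If $Z\neq\varnothing$, then $B$ is $M_1$ or empty. By induction, $\ldim(Y\cup Z)\le k+h-2$. There are three kinds of columns.
\begin{itemize}
\item A round $t'$ of $B$ has the side $V\cap E_{t'}=(B\cup Z)\cap E_{t'}$, to which induction applies.
\item A column that is constant on $B$ has a side inside $Y\cup Z$.
\item Any other column is a mark column whose exceptional atom $z$ is a proper subset of $B$. In particular, $h\ge2$. One side lies in $z\cup Z$. Its dimension is at most $k$ if $Z=\varnothing$, and at most $k+1$ otherwise. In both cases it is at most $k+h-2$.\qedhere
\end{itemize}
\end{proof}

The same induction applies with $k=0$, $Z=\varnothing$ and single rows as atoms. So if $T$ is the set of rows of $U_K$ played with one round per role, and all other columns are constant on $T$, then
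\begin{equation}
\label{eq_window}
\ldim(T\cap E_t)\le K-1\quad\text{for all rounds $t$ of this tower.}
\end{equation}

\begin{lemma}
\label{lem_frame}
Let $F_c$ be the set of rows of $F$ with mark $c$. The sets $F_c\cup z$, where $z$ is an atom of $F$, and the sets $F\cap E_t$, where $t$ is a round of the frame, have dimension at most $K-1$.
\end{lemma}
\begin{proof}
Each of these sets has the form $V=M_1\cup\dots\cup M_p\cup Y$. Here $M_1,\dots,M_p$ are towers from the list defining the frame, with a common mark $c$ and heights $D>h_1>\dots>h_p\ge3$, and one of the following holds:
\begin{itemize}
\item[(a)] $Y$ is empty or is an atom with mark $1-c$;
\item[(b)] $Y=M\cap E_t$, where $M$ comes after $M_1,\dots,M_p$ in that list, $t$ is a round of $M$, and $y_t=1-c$.
\end{itemize}
By Lemma~\ref{lem_tower}, we always have $\ldim(Y)\le K-2$, which settles the case $p=0$. For $p\ge1$ we likewise have $\ldim(Y)\le k+h_p-1$. We prove $\ldim(V)\le k+h_1$ by induction on $p\ge1$, finding for every column a side of dimension at most $k+h_1-1$.

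For a round $t'$ of $M_1$, take $V\cap E_{t'}$. This set equals $(M_1\cup Z)\cap E_{t'}$, where $Z$ is empty or is an earlier atom with mark $1-c$. Since $M_1$ is a copy of $R^{1-c}_{h_1}$, Lemma~\ref{lem_tower} applies.

For a mark column, take the side with value $1-c$. Its rows with mark $c$ lie in at most one atom. In case (a), and in case (b) when $M$ has mark $c$, the side lies in two atoms, so its dimension is at most $k+1$. In the remaining case $M$ is a copy of $R^c_h$ with $h\le h_p$. The side then lies in $Y\cup Z=(M\cup Z)\cap E_t$, where $Z$ is empty or is an atom of some $M_i$. Such an atom has label $c$ throughout $M$, so Lemma~\ref{lem_tower} applies again.

Any other column is constant on $M_1$, so it has a side inside $M_2\cup\dots\cup M_p\cup Y$. Use induction if $p>1$, and the bound on $\ldim(Y)$ if $p=1$.
\end{proof}

\noindent\textbf{The new scheme.} It has four phases.
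\begin{enumerate}
\item Play a frame. Declare all its atoms \emph{free}.
\item Play $(1-1/w)Q$ \emph{windows}. A window is $U_K$ with one round per role, so it lasts $\ell$ rounds.

Before each window, select $2^\ell$ free atoms from each role as \emph{candidates}, in such a way that no two of these $w$ atoms have been candidates together before. Assign the $2^\ell$ binary strings of length $\ell$ bijectively to the candidates of each role. During the window, a candidate is labeled by the successive bits of its string, other free atoms by their marks, and all other rows preceding the window by $0$.

In each role, exactly one candidate has its string equal to the sequence of bits $y_t$ of the window. These $r$ atoms stop being free. They form a transversal $F$. If $T$ is the set of rows of the window, we call $F\cup T$ a \emph{core}.
\item Play a second frame, labeling the rows of phases 1 and 2 by $0$.
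\item Play a third frame, labeling the rows of phases 1 and 2 by $0$ and the rows of phase 3 by $1$.
\end{enumerate}

We check that candidates can be selected greedily, using only atoms that have been candidates fewer than $w^2$ times. In each role at least $Q/w$ atoms are free, and at most $2^\ell Q/w^2=Q/(rw)$ atoms have been candidates $w^2$ times. Each atom already selected for the current window excludes at most $w^3$ atoms, itself included, so at most $w^4$ atoms are excluded in total. Since $Q/w-Q/(rw)\ge w^5/2>w^4$, there is always an atom available.

Color the rows of phases 1 and 2 by $0$, those of phase 3 by $1$, and those of phase 4 by their marks. Split each of the last two frames into $Q$ transversals. Form $Q$ disjoint groups $B\cup F'\cup F''$, where $B$ is a core or is empty, every core is used, and $F',F''$ are transversals of the second and third frames. Each of the $rQ/w=2^{-\ell}Q$ atoms that are still free becomes a group by itself.

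We claim that this is a $(K+1)$-scheme. A free atom has dimension at most $k\le K$, so it meets the definition. Consider a group $B\cup F'\cup F''$. The transversals $F'$ and $F''$ are clearly regular. If $B=F\cup T$ is a core, then $F$ is regular too. Indeed, in each earlier window at most one of its atoms was a candidate; in its own window all its rows have label $y_t$; and afterwards they all have label and color $0$.

For each round $t$ up to the end of its window, the set $B\cap E_t$ has dimension at most $K-1$. Before the window this follows from Lemma~\ref{lem_frame}. During the window $B\cap E_t=T\cap E_t$, and \eqref{eq_window} applies. All later columns, including the coloring, are constant on $B$. The set $F'$ has the same two properties with respect to the end of phase 3.

Now let $V$ be a color class of the group, or its intersection with some $E_t$. Then $V\subseteq B'\cup Y$, where $B'\in\{B,F'\}$, the rows of $Y$ are created after the end of $B'$, and $\ldim(Y)\le K-1$. Indeed, $Y$ can be taken to be empty, or $F'\cap E_t$ with $t$ in phase 3, or $F''\cap E_t$ with $t$ in phase 4, or $F''_c$, and Lemma~\ref{lem_frame} covers these sets. A round $t'$ up to the end of $B'$ has a side inside $B'\cap E_{t'}$. Every other column is constant on $B'$, and so has a side inside $Y$. Hence $\ldim(V)\le K$, and the claim is proved.

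\medskip\noindent\textbf{Parameters.}
The new scheme has length $P'=3rw^6P+(1-1/w)Q3^K$ and $N'=(1+2^{-\ell})Q$ groups. If the old efficiency is $\gamma$, the new one is
\[\gamma'=\frac{3^{-D}r\,\gamma+(1-1/w)/3}{1+2^{-\ell}}\ge\big(1-5(2/3)^D\big)\gamma+\frac14.\]
In particular, $N'\le P'$. If $N\le P$, then also $\log_2P'\le\log_2P+O(3^K)$.

A single round with a single group is a $1$-scheme. Starting from it, apply the construction $s$ times, where
\[D=\lceil4\ln\ln d\rceil,\qquad s=\left\lfloor\frac{\log_3d}{5(D+1)}\right\rfloor.\]
For large $d$ we have $5s(2/3)^D\le1/2$, so the final efficiency is at least $s/8=\Omega(\log d/\log\log d)$. The final scheme has $k=1+s(D+1)\le1+\frac15\log_3d$ and $\log_2P=O(3^k)=O(d^{1/5})$.
\end{proof}

\subsection*{From a scheme to a strategy of Adversary}

\begin{proof}[Proof of Proposition~\ref{prop_glue}]
We must combine the groups of many runs while losing only an additive constant in the dimension. Put
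\[\nu=\lceil\log_2N\rceil,\qquad\rho=\nu+\lceil\log_2P\rceil,\qquad\Delta=\lceil\sqrt d\,\rceil.\]
Both $\nu$ and $\rho$ are $O(d^{1/5})$.

We define routines $S(j,g)$ for $j,g\ge0$ with $j+g\le d$. The routine $S(j,g)$ gives each of its rows an \emph{address} in $\{0,1\}^j$, and the $j$ address bits count as extra columns. A \emph{$u$-cube} is a subset of $\{0,1\}^j$ obtained by fixing all but $u$ coordinates. For a run $S$ and a cube $C$, let $S[C]$ be the set of rows of $S$ with addresses in $C$. For $j<\nu\Delta$, let $S(j,0)$ be the empty routine.

\begin{lemma}
\label{lem_slot}
For $\nu\Delta\le j\le d$, there is a routine $S(j,0)$ of length $2^{j-\nu}P$ such that $\ldim(S[C])\le u+k+4$ for every run $S$ and every $u$-cube $C$.
\end{lemma}
\begin{proof}
Consider the subspace of $\mathbb F_2^j$ whose vectors consist of $\nu$ constant blocks of length $\Delta$ followed by zeros. It has $2^{j-\nu}$ cosets of size $2^\nu$. A $u$-cube with $u<\Delta$ meets each coset at most once.

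Play one run of the scheme for each coset. Pad it with empty groups to $2^\nu$ groups, and assign the elements of the coset to these groups as addresses. After its run has ended, the group with address $a$ has label $\xi(a,t)$ in round $t$. Here $\xi$ is a fixed table of bits, indexed by all addresses and all rounds of the routine.

\emph{Choice of $\xi$.} Take a $u$-cube $C$ with $u\ge\Delta-1$, a set $I$ of $i\le\rho$ rounds, and bits $(b_t)_{t\in I}$. Call $a\in C$ \emph{selected} if $\xi(a,t)=b_t$ for all $t\in I$. Give a coset weight $0$, $1$ or $P$ according to whether it has no, one, or several selected addresses, and let $W$ be the total weight. Call $(C,I)$ \emph{terminal} if $u=\Delta-1$ or $i=\rho$.

Let $\xi$ be uniformly random and $(C,I)$ terminal. The expected number of selected addresses is $2^{u-i}$. If $u=\Delta-1$, no coset has two of them. If $i=\rho$, the cosets with two or more contribute at most $P\,2^{u+\nu}4^{-\rho}\le2^{u-i}$ in expectation. So $\mathbb EW\le2\cdot2^{u-i}$. The weights of different cosets are independent, and the Chernoff bound gives
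\[\Pr[W\ge12\cdot2^{u-i}]\le2^{-2^{\Delta-1-\rho}/P}=2^{-2^{\Omega(\sqrt d)}}.\]
There are at most $3^d(2^{d+1}P+1)^\rho=2^{O(d^2)}$ choices of $C$, $I$ and $(b_t)$. We can therefore fix $\xi$ so that $W<12\cdot2^{u-i}$ for all terminal pairs and all $(b_t)$.

\emph{The dimension bound.} A column can be non-constant on a group only if it is a round of that group's run of the scheme. So Proposition~\ref{prop_halving} applies whenever the units are single rows, or groups from distinct runs. This proves the lemma for $u<\Delta$.

For $u\ge\Delta-1$ and $|I|=i\le\rho$, put $V(C,I)=S[C]\cap\bigcap_{t\in I}E_t$. We prove by induction on $u-i$ that
\[\ldim(V(C,I))\le u-i+k+4.\]
The case $I=\varnothing$ then finishes the proof.

Let $(C,I)$ be terminal, and take $b_t=1-y_t$. The runs containing a round of $I$ have at most $\rho P\le2^{u-i}$ rows in total, and we make each of these rows a unit. In any other run, a group that meets $V(C,I)$ was finished before all rounds of $I$, so its address is selected. If such a run has one selected address, we take the corresponding group as a unit. If it has several, we take its $P$ rows as separate units. This covers $V(C,I)$ by at most $2^{u-i}+W\le2^{u-i+4}$ units, and Proposition~\ref{prop_halving} gives the bound.

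Let $(C,I)$ be non-terminal. A column that is non-constant on $V(C,I)$ is either a free coordinate of $C$ or a round $t\notin I$. In the first case it has a side $V(C',I)$ for a $(u-1)$-cube $C'$. In the second case it has the side $V(C,I\cup\{t\})$. Induction and Proposition~\ref{prop_sides} give the bound.
\end{proof}

For $g\ge1$, the routine $S(j,g)$ plays a run $S'$ of $S(j+1,g-1)$ and then a run $S''$ of $S(j,g-1)$. During $S''$, each row of $S'$ is labeled by the last bit of its address. At the end, this bit is deleted from the address.

\begin{lemma}
\label{lem_outer}
For every run $S$ of $S(j,g)$, every round $t$ of $S$ and every $u$-cube $C$, we have $\ldim(S[C]\cap E_t)\le u+g+k+4$.
\end{lemma}
\begin{proof}
We use induction on $g$ and, for fixed $g$, on $u$. The case $g=0$ follows from Lemma~\ref{lem_slot}. Let $g\ge1$. On $S'$, every column is a round or an address bit of $S'$. On $S''$, every column is constant, or is a round or an address bit of $S''$. So the bounds for $S'$ and $S''$ remain valid inside $S$.

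If $t$ is a round of $S'$, then $S[C]\cap E_t=S'[C\times\{0,1\}]\cap E_t$. Induction applies with $u+1$ and $g-1$.

If $t$ is a round of $S''$, then $S[C]\cap E_t=B\cup Y$, where $B=S'[C\times\{1-y_t\}]$ and $Y=S''[C]\cap E_t$. A round $t'$ of $S'$ has the side $B\cap E_{t'}$. A round of $S''$ is constant on $B$, so it has a side inside $Y$. An address bit has an empty side, or a side $S[C']\cap E_t$ for a $(u-1)$-cube $C'$. By induction, each of these sides has dimension at most $u+g+k+3$, and Proposition~\ref{prop_sides} finishes the proof.
\end{proof}

Adversary plays $S(0,g)$ with $g=d-k-5$. By Lemma~\ref{lem_outer}, every $E_t$ has dimension at most $d-1$, so the whole matrix has dimension at most $d$. Unfolding the recursion, we see that the number of rounds is
\[\frac{P}{2^\nu}\sum_{j=\nu\Delta}^{g}\binom gj2^j.\]
For large $d$ we have $\nu\Delta\le g/2$. Since $\binom gj2^j\le\binom g{g-j}2^{g-j}$ for $j\le g/2$, the sum is at least $3^g/2$. As $2^\nu\le2N$, the number of rounds is at least $P3^g/(4N)=\gamma\,3^{d-5}/4$.
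\end{proof}

\end{document}
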